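# Polynomial-Time Generalized Multiple-Instance Learning of Many Disjoint Attraction Boxes from I.I.D. Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

In generalized multiple-instance learning (GMIL), the label of a bag depends on how its instances fall among $k$ target boxes in $d$ dimensions. The original learning algorithm is exponential in $d$. The box-counting kernel of Tao et al. makes its inner products tractable, but comes with no polynomial bound on the number of examples. We assume that the $n\ge2$ instances of a bag are drawn independently from one arbitrary, unknown distribution, and give algorithms that are polynomial in $d$, $k$, $n$ and the inverse error for three families of targets. The first is count-based concepts over disjoint boxes, none of which is required to be empty. The second is $r$-of-$k$ concepts over disjoint attraction boxes, provided that an inverse-polynomial fraction of bags hit at most $r-2$ boxes. The third is real-valued labels in $[0,1]$ whose mean is a nonnegative combination, of total weight at most one, of the hit indicators of arbitrarily overlapping boxes. In each case the labels give statistical access to a hidden low-rank kernel on instances, whose feature map we fit by boosting up to an unknown rotation. We also show that removing any one of the stated restrictions on the first two families makes them as hard to learn as decision trees.

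**Index Terms**

generalized multiple-instance learning, kernels, PAC learning, boosting, negative correlation

## I. Introduction

In the multiple-instance learning (MIL) model of Dietterich et al. [1], an example is a bag of points, and it is positive when one of its points lies in an unknown axis-parallel box. Many tasks call for several boxes, since an image or a protein may belong to a class only if it has several different parts. Scott et al. [2] and Weidmann et al. [3] therefore proposed generalized (GMIL) models, in which the label depends on which of $k$ boxes are hit, or on how often each is hit.

The algorithm of Scott et al., built on that of Goldman et al. [4], runs Winnow with one attribute for every box of a grid. Its running time is exponential in the dimension $d$. Tao et al. [5] observed that the inner product of two such attribute vectors is the number $k_\wedge(P,Q)$ of boxes that meet both bags, and they approximated this kernel in polynomial time. That result concerns the cost of one kernel evaluation. It leaves open the question behind it: when can GMIL concepts be learned in polynomial time?

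Some assumption on the bags is needed. Auer et al. [6] showed that if the instances of a bag may be dependent, then even one box is as hard to learn as DNF formulas. The standard theoretical model [6]–[8] takes the $n$ instances to be independent draws from one distribution, and in it a single box is efficiently learnable. Many boxes appear to be out of reach even then, because a union of $k$ boxes can express a $k$-term DNF formula.

We show that the generalized models largely escape this obstacle. For independent instances from an *arbitrary* distribution and any $n\ge2$, we learn the following to error $\epsilon$ in time polynomial in $d$, $k$, $n$ and $1/\epsilon$.

1) Count-based concepts over disjoint boxes in which every upper limit is at least 1 (Theorem 9). These include all presence-based and threshold-based concepts of Weidmann et al. over disjoint boxes.
2) The $r$-of-$k$ concepts of Scott et al. over disjoint attraction boxes, with $r\ge2$. Here the time is also polynomial in $1/\gamma$, where $\gamma$ is a lower bound on the probability that a bag hits at most $r-2$ boxes (Theorem 12).
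3) Labels in $[0,1]$ whose mean is a nonnegative combination, of total weight at most one, of $k$ of the attributes that define $k_\wedge$. Here the boxes may overlap arbitrarily (Theorem 13).

The first two results cannot simply be freed of their conditions. Allowing overlaps, allowing boxes that must be empty, taking $r=1$, or dropping the dependence on $\gamma$ gives a problem as hard as learning decision trees (Theorem 14). Under a subexponential learning-with-errors (LWE) assumption, that problem has no polynomial-time algorithm [9]. For disjoint boxes, then, "every box is hit" is easy while "some box is hit" is hard, and "at most one point per box" is easy while "no point in any box" is hard.

The reason is that a generalized label reacts to whether two instances lie in the *same* box. Where $k_\wedge$ counts all boxes containing two points, the labels carry a noisy signal of the target boxes containing them. We turn this signal into a positive semidefinite kernel of rank $O(k)$. A kernel fixes its feature map only up to rotation, so it does not tell us how to query any one target box. However, the progress of a suitable boosting algorithm is also invariant under rotation, and this lets us fit all the boxes at once.

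Section II fixes notation, and Section III describes the models and earlier work. Section IV recovers boxes from a hidden kernel, and Section V obtains such a kernel from bag labels. Sections VI–VIII prove the three learning results. Section IX gives the hardness results, and Section X concludes.

## II. Notation and Definitions

Let $\mathcal X=\mathbb R^d$, which contains the grids used in [2], [5]. A *box* is a product of $d$ closed intervals, possibly unbounded. A *bag* is a sequence $P=(p_1,\dots,p_n)$ of $n\ge2$ independent draws from an unknown distribution $D$ on $\mathcal X$. A bag presented as a multiset is first put in random order. Its label is $y$.

The target boxes are $b_1,\dots,b_k$. We write $c_j$ for the indicator of $b_j$, and set
$$\mu_j=D(b_j),\qquad N_j(P)=\sum_i c_j(p_i),\qquad a_j(P)=\mathbf 1[N_j(P)\ge1],\qquad H(P)=\sum_{j=1}^k a_j(P).$$
When the boxes are disjoint, $b_0$ denotes the rest of $\mathcal X$. We then call $b_0,\dots,b_k$ the *cells*, identify them with their indices, and call $N(P)=(N_0,\dots,N_k)$ the *count vector*. The $j$th unit vector is $e_j$.

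The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the $L^2$ norm of a real function. The trace norm is $\|\cdot\|_*$, and $\mathbb B^m$ is the unit ball of $\mathbb R^m$.

*Definition 1:* An algorithm *learns* a class of concepts if, for every concept in the class and every $D$, given $k$, $\epsilon$, $\delta$ and independent labeled bags, it outputs with probability at least $1-\delta$ a hypothesis that errs on a new bag with probability at most $\epsilon$. The hypothesis need not belong to the class, but the time bound applies to evaluating it as well.

Arithmetic has unit cost, and we treat spectral decompositions as exact polynomial-time operations.

## III. Multiple-Instance Learning

A *count-based* concept [3] has integer limits $0\le t_j\le z_j\le\infty$, and $y=1$ exactly when $t_j\le N_j\le z_j$ for all $j$. It is *threshold-based* if every $z_j=\infty$, and *presence-based* if also every $t_j=1$. A box with $z_j=0$ is a *repulsion* box. An *$r$-of-$k$* concept has $y=1$ exactly when $H\ge r$. This is the model of Scott et al. [2] with attraction boxes only.

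For one box and independent instances, Long and Tan [7] gave a polynomial-time algorithm under product distributions, and Auer et al. [6] gave one under all distributions. Blum and Kalai [8] reduced the problem to learning one instance concept with noise. Sabato and Tishby [10] allow dependent instances and more general functions of the labels given by one instance concept, and their algorithm needs a learning oracle. Goel and Klivans [11] treat a halfspace with a margin, or a depth-two network, under smooth combining functions. Feldman and Kothari [12] learn coverage functions, as we do in Section VIII, but over an explicitly listed ground set. We know of no published algorithm for the families above that is polynomial in both $d$ and $k$.

Our proofs borrow several ideas. The use of two instances as two views of a hidden class is familiar from co-training [13] and from mixture learning with grouped samples [14]. Our boosting loop follows Trevisan et al. [15], and tests that are polynomials in the current predictor appear in low-degree multicalibration [16]. Repeatedly enlarging and compressing a space of candidates is also the pattern of Landau et al. [17].

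The negative correlation in Section V is a case of the theory of log-concave and Lorentzian polynomials [18], [19]. Our induction is Oppenheim's trickling-down argument [20], and Lemma 7 is the local-to-global variance bound of [18], [21]. We include proofs because we need a lower bound for each individual box.

## IV. Recovering Boxes from a Hidden Kernel

Let $Z$ be a probability space from which we can sample, and let $C:Z\to\mathbb B^m$ be an unknown feature map with $m$ known. For bounded functions $f,g$, set
$$Q(f,g)=\langle \mathrm E[fC],\mathrm E[gC]\rangle .$$
This is the bilinear form of the kernel $\langle C(z),C(z')\rangle$. A *pair query* takes $f,g:Z\to[-1,1]$ and returns $Q(f,g)$ to within a tolerance $\zeta$.

In our applications, $Q(f,g)$ is a fixed quadratic expression in the means of bounded functions of a labeled bag. By Hoeffding's inequality, $O(\zeta^{-2}\log(1/\delta))$ fresh bags answer a query with confidence $1-\delta$. We charge this cost to each query.

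*Definition 2:* A function $f$ is *$\Gamma$-represented* if $f=\langle u,C\rangle$ almost everywhere for some $u$ with $\|u\|\le\Gamma$. A box is $\Gamma$-represented if its indicator is. We always take $\Gamma\ge1$.

**Observation 1:** If $f$ is bounded and $(\mathrm E[f\phi])^2\le\Gamma^2Q(\phi,\phi)$ for every bounded $\phi$, then $f$ is $\Gamma$-represented.

*Proof:* The map $\mathrm E[\phi C]\mapsto\mathrm E[f\phi]$ is a well-defined linear functional of norm at most $\Gamma$ on a subspace of $\mathbb R^m$. It is therefore the inner product with some $u$ of norm at most $\Gamma$. Then $f-\langle u,C\rangle$ is orthogonal to every bounded $\phi$. ■

### A. Boosting Up to a Rotation

A *test* is an efficiently computable map $h:Z\times\mathbb B^m\to[-1,1]^L$ whose first $m$ coordinates equal its second argument. Given a hypothesis $\Phi:Z\to\mathbb B^m$, we also write $h$ for $z\mapsto h(z,\Phi(z))$. Table I gives our basic procedure.

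**TABLE I.** The procedure FIT. Here $\Pi$ is the Euclidean projection onto $\mathbb B^m$.

1. Given a test $h$ and $\sigma\in(0,1)$, set $\Phi\leftarrow0$, $\xi\leftarrow\sigma^2/(64L\sqrt m)$ and $\zeta\leftarrow\xi^2/(2L^{3/2})$.
2. Let $M=\mathrm E[Ch^\top]$ and $S=\mathrm E[\Phi h^\top]$. Estimate every entry of $M^\top M$ to within $\zeta$ by pair queries. Estimate every entry of $S$ to within $\zeta$ by sampling, obtaining $\tilde S$.
3. Find the positive semidefinite matrix of rank at most $m$ nearest to the estimate of $M^\top M$. Factor it as $\tilde M^\top\tilde M$ with $\tilde M\in\mathbb R^{m\times L}$.
4. Let $\tilde M_1$ be the first $m$ columns of $\tilde M$. Find an orthogonal $O$ that maximizes $\mathrm{tr}(O\tilde M_1)$, and set $\tilde G\leftarrow O\tilde M-\tilde S$.
5. If $\|\tilde G\|\le\sigma/2$, return $\Phi$. Otherwise set $\Phi\leftarrow\Pi(\Phi+\tilde Gh/L)$ and go to Step 2.

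**Lemma 2:** If all its estimates are within tolerance, FIT stops after at most $16L/\sigma^2$ updates, and its output satisfies
$$\big\|\mathrm E[(UC-\Phi)h^\top]\big\|\le\sigma \tag{1}$$
for some orthogonal matrix $U$.

*Proof:* Consider one round. Put $\Sigma=M^\top M$ and $\tilde\Sigma=\tilde M^\top\tilde M$. Since $\Sigma$ is a candidate in Step 3, we have $\|\tilde\Sigma-\Sigma\|\le2L\zeta$. Polar decomposition gives
$$\|M\tilde M^\top\|_*=\|\Sigma^{1/2}\tilde\Sigma^{1/2}\|_*\ge\mathrm{tr}(\Sigma^{1/2}\tilde\Sigma^{1/2}).$$
Minimizing over orthogonal $W$, we get
$$\min_W\|\tilde M-WM\|^2=\|\tilde M\|^2+\|M\|^2-2\|M\tilde M^\top\|_*\le\|\tilde\Sigma^{1/2}-\Sigma^{1/2}\|^2 .$$
The Powers–Størmer inequality [22] states that the right side is at most $\|\tilde\Sigma-\Sigma\|_*$, which is at most $2L^{3/2}\zeta=\xi^2$. Take a minimizing $W$, and set $U=OW$ and $G=UM-S$. Then $G$ is the matrix in (1), and $\|\tilde G-G\|\le2\xi$. So (1) holds when FIT stops.

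To count the updates, define
$$\Delta(\Phi)=\min_{U'}\mathrm E\|U'C-\Phi\|^2,$$
where $U'$ is orthogonal. Initially $\Delta\le1$. The quantity being minimized depends on $U'$ only through the term $-2\,\mathrm{tr}(U'M_1)$, where $M_1=\mathrm E[C\Phi^\top]$. For every orthogonal $O'$, the traces of $O'\tilde M_1$ and $O'WM_1$ differ by at most $\sqrt m\,\xi$. Hence
$$\mathrm E\|UC-\Phi\|^2\le\Delta(\Phi)+4\sqrt m\,\xi=\Delta(\Phi)+\frac{\sigma^2}{16L}.$$

Suppose $\Phi$ is updated to $\Phi'$. Then $\|\tilde G\|>\sigma/2\ge8\xi$, so $\langle G,\tilde G\rangle\ge\frac34\|\tilde G\|^2$. Projection does not increase the distance to $UC\in\mathbb B^m$, and $h^\top h\le L$. Therefore
$$\mathrm E\|UC-\Phi'\|^2\le\mathrm E\|UC-\Phi\|^2-\frac2L\langle G,\tilde G\rangle+\frac1L\|\tilde G\|^2\le\mathrm E\|UC-\Phi\|^2-\frac{\sigma^2}{8L}.$$
Each update thus lowers $\Delta$ by at least $\sigma^2/(16L)$. ■

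We evaluate $\Phi$ at a point by replaying the updates, and we abort any run that exceeds the bound of Lemma 2. So FIT takes time polynomial in $L$, $1/\sigma$, $\log(1/\delta)$ and the cost of $h$.

The learner never finds $U$, but the analysis may use it. If $f=\langle u,C\rangle$ with $\|u\|\le\Gamma$, call $v=\langle Uu,\Phi\rangle$ the *fit* of $f$. Then $|v|\le\Gamma$, and (1) gives
$$\big|\mathrm E[(f-v)\langle\beta,h\rangle]\big|\le\Gamma\sigma\|\beta\|\qquad\text{for all }\beta\in\mathbb R^L. \tag{2}$$

### B. Fitting All Represented Boxes

Now let $Z=\mathcal X$ with distribution $D$.

**Theorem 3:** Given pair queries, $\Gamma$ and $\lambda\in(0,1)$, one can compute $\Phi:\mathcal X\to\mathbb B^m$ in time polynomial in $d,m,\Gamma,1/\lambda$ and $\log(1/\delta)$ such that the following holds with probability at least $1-\delta$. For every $\Gamma$-represented box $b$ with indicator $c$:

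(a) some $v=\langle u',\Phi\rangle$ with $\|u'\|\le\Gamma$ satisfies $\|c-v\|^2\le\lambda$;

(b) if $C$ is constant on $b$, then $\mathrm E[c\,\|\Phi-x\|^2]\le\lambda$ for some $x\in\mathbb B^m$.

*Proof:* We choose $\sigma$ at the end. Draw a sample so large that, with probability $1-\delta/2$, in every coordinate every interval of mass greater than $\sigma$ contains a sample value. A size polynomial in $1/\sigma$ and $\log(d/\delta)$ suffices. Let $\Theta$ consist of the indicators of the closed axis-parallel halfspaces whose boundaries pass through sample points. Run FIT with
$$h=\big(\Phi,\ 1,\ (\theta\Phi)_{\theta\in\Theta},\ \Phi\otimes\Phi\big).$$

Let $v$ be the fit of $c$. If $\theta\in\Theta$ vanishes on $b$, then (2) gives
$$\mathrm E[\theta v^2]=-\mathrm E[(c-v)\theta v]\le\Gamma^2\sigma.$$
The complement of $b$ is a union of at most $2d$ open halfspaces. Each of them either has mass at most $\sigma$, or is covered by one such $\theta$ up to mass $\sigma$. Since $|v|\le\Gamma$, it follows that $\mathrm E[(1-c)v^2]\le4d\Gamma^2\sigma$.

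Because $c^2=c$, we have the identity
$$(c-v)^2=(c-v)-(c-v)v+(1-c)v .$$
Apply (2) to the first two terms and Cauchy–Schwarz to the third:
$$\|c-v\|^2\le\Gamma\sigma+\Gamma^2\sigma+2\Gamma\sqrt{d\sigma}\le4\Gamma^2\sqrt{d\sigma}. \tag{3}$$

For (b), let $x$ be the value of $UC$ on $b$, and let $R=UC-\Phi$. Then $c\,\|\Phi-x\|^2=c\,\langle R,x-\Phi\rangle$, and $|\langle R,x-\Phi\rangle|\le4$. Hence
$$\mathrm E[c\,\|\Phi-x\|^2]\le4\|c-v\|+\big|\mathrm E[v\langle R,x\rangle]\big|+\big|\mathrm E[v\langle R,\Phi\rangle]\big|. \tag{4}$$
The $\Phi$ block of (1) bounds the second term by $\Gamma\sigma$. The $\Phi\otimes\Phi$ block bounds the third by $\sqrt m\,\Gamma\sigma$. An inverse-polynomial $\sigma$ makes both (3) and (4) at most $\lambda$. ■

**Corollary 4:** Fix at most $k$ boxes, each $\Gamma$-represented and with $C$ constant on it. In time polynomial in $d,m,k,\Gamma$ and $1/\eta$, one can list $O(\eta^{-1}\log 2k)$ efficiently testable sets such that, with probability at least $0.9$, each of these boxes differs from some listed set by mass at most $\eta$.

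*Proof:* Apply Theorem 3 with $\lambda=\eta/(160\Gamma^2)$. List the empty set and, for each of $O(\eta^{-1}\log2k)$ fresh samples $q$, the set
$$\hat b_q=\{p:\|\Phi(p)-\Phi(q)\|\le1/(4\Gamma)\}.$$
The empty set serves for boxes of mass at most $\eta$, so fix a box $b$ of larger mass. Call $p$ *bad* if $|c(p)-v(p)|>1/4$, or if $p\in b$ and $\|\Phi(p)-x\|>1/(8\Gamma)$. By Markov's inequality the bad points have mass at most $16\lambda+64\Gamma^2\lambda\le\eta/2$. So, except with probability $1/(20k)$, some sample $q$ is a good point of $b$.

Every good $p\in b$ then lies in $\hat b_q$. A good $p\notin b$ has $|v(p)-v(q)|\ge1/2$, so $\|\Phi(p)-\Phi(q)\|\ge1/(2\Gamma)$ and $p\notin\hat b_q$. ■

## V. The Kernel Defined by the Positive Bags

In this section and the next two, the boxes are disjoint, and $y=1$ exactly when $N(P)$ lies in some set $\mathcal A$. Let $\alpha=\Pr[y=1]$, assumed positive. The subscript $+$ denotes conditioning on $y=1$, under which the instances remain exchangeable. We use the form
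$$Q(f,g)=\mathrm E[yf(p_1)]\,\mathrm E[yg(p_1)]-\tfrac12\,\mathrm E[y]\,\mathrm E[yf(p_1)g(p_2)], \tag{5}$$
which can be estimated from labeled bags. We must show that it comes from a feature map, and that this map represents the boxes that matter.

### A. Exchange Concepts

*Definition 3:* The concept is an *exchange concept* if it has the following two properties.

(E1) For distinct $N,N^*\in\mathcal A$, there are cells $i,j$ with $N_i>N_i^*$, $N_j<N_j^*$ and $N-e_i+e_j\in\mathcal A$.

(E2) For each count vector $N'$ of total $n-2$, there are a set $V$ of cells and disjoint *classes* $A_1,\dots,A_q\subseteq V$ such that $N'+e_i+e_j\in\mathcal A$ if and only if $i,j\in V$ and no class contains both. The case $i=j$ is included.

Fix one such description for each $N'$. Cell $j$ is *exposed* by $N'$ if $\{j\}$ is a class, or if $q\le1$ and $j$ is the only cell of $V$ that lies in no class. From now on $N'$ is the count vector of $(p_3,\dots,p_n)$, and
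$$\tau_j=\Pr[\,y=1\text{ and }N'\text{ exposes }j\,].$$

For a function $\phi$ that is constant on cells and for $2\le t\le n$, define
$$\kappa_t=-\mathrm E_+\,\mathrm{Cov}_+\big(\phi(p_1),\phi(p_2)\mid\text{cells of }p_{t+1},\dots,p_n\big).$$

**Lemma 5:** Consider an exchange concept, and let $\phi$ take the value $x_j$ on cell $j$.

(a) Every conditional covariance in the definition of $\kappa_t$ is at most $0$.

(b) Fix an $N'$ that has positive probability given $y=1$. Let $\bar x=\mathrm E_+[\phi(p_1)\mid N']$ and $\kappa(N')=-\mathrm{Cov}_+(\phi(p_1),\phi(p_2)\mid N')$. If $N'$ exposes $j$, then $\mu_j^2(x_j-\bar x)^2\le\kappa(N')$.

(c) $\kappa_2\le(n/2)\,\kappa_n$.

*Proof:* First take $t=2$ and fix $N'$. For a set $A$ of cells, write
$$\mu(A)=\sum_{i\in A}\mu_i,\qquad s(A)=\sum_{i\in A}\mu_i(x_i-\bar x).$$
By (E2), an allowed ordered pair $(i,j)$ has probability $\mu_i\mu_j/\omega$, where $\omega=\mu(V)^2-\sum_l\mu(A_l)^2>0$. The definition of $\bar x$ gives
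$$s(V)\mu(V)=\sum_l s(A_l)\mu(A_l). \tag{6}$$
Also $\omega\,\kappa(N')=\sum_l s(A_l)^2-s(V)^2$. Bounding $s(V)^2$ by Cauchy–Schwarz in (6), we obtain
$$\kappa(N')\ge\frac{\sum_l s(A_l)^2}{\mu(V)^2}\ge\sum_l s(A_l)^2 .$$
This proves (a) for $t=2$, and (b) when $\{j\}$ is a class. In the other case of (b), equation (6) gives $s(\{j\})=0$ if $q=0$, and $|s(\{j\})|=|s(V)-s(A_1)|\le|s(A_1)|$ if $q=1$.

Now let $t\ge3$, and assume (a) for $t-1$ and all $\phi$. Condition on $y=1$ and on the cells of $p_{t+1},\dots,p_n$. On functions of the cells that have positive conditional probability, define
$$(T\psi)(i)=\mathrm E[\psi(p_1)\mid p_2\in b_i].$$
By exchangeability, $T$ is a self-adjoint Markov operator with respect to the law of the cell of $p_1$. For $\psi$ of mean zero, the law of total covariance gives
$$\langle\psi,T\psi\rangle=\mathrm E\,\mathrm{Cov}\big(\psi(p_1),\psi(p_2)\mid\text{cell of }p_t\big)+\|T\psi\|^2 . \tag{7}$$
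The first term on the right is at most $0$. So each eigenvalue $\lambda$ of $T$ on mean-zero functions satisfies $\lambda\le\lambda^2$, which means that $\lambda\le0$ or $\lambda=1$.

An eigenfunction with $\lambda=1$ has $\psi(p_1)=\dots=\psi(p_t)$ almost surely. By (E1), any two possible count vectors are joined by moves of one instance. Each move goes toward the second vector, so it respects the conditioning and uses only cells of positive mass. Each move also leaves $t-1$ of the free instances in place. Hence $\psi$ is constant, and so it is zero. All eigenvalues are therefore at most $0$, which proves (a).

Finally,
$$0\le\mathrm{Var}\sum_{i\le t}\psi(p_i)=t\|\psi\|^2+t(t-1)\langle\psi,T\psi\rangle,$$
so the eigenvalues lie in $[-1/(t-1),0]$. Thus $\|T\psi\|^2\le-\langle\psi,T\psi\rangle/(t-1)$. Take $\psi$ to be $\phi$ minus its conditional mean, and average (7). This gives $\kappa_{t-1}\le\frac t{t-1}\kappa_t$, and (c) follows by multiplying these bounds. ■

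**Theorem 6:** For an exchange concept over disjoint boxes, (5) is the form of a map $C:\mathcal X\to\mathbb B^{k+1}$ that is constant on each cell. If $\tau_j>0$, then $b_j$ is $(\sqrt{6n}/\tau_j)$-represented.

*Proof:* Given their cells, the instances are independent and $y$ is fixed. So replacing $\phi$ by its mean $x_j$ on each cell changes neither $Q(\phi,\phi)$ nor $\mathrm E[\phi c_j]=\mu_jx_j$. With $\bar\phi=\mathrm E_+\phi(p_1)$, we have
$$Q(\phi,\phi)=\tfrac12\alpha^2(\kappa_n+\bar\phi^2)\ge0 .$$
The kernel of $Q$ with respect to $D\times D$ is
$$K(p,q)=\mathrm E[y\mid p_1=p]\,\mathrm E[y\mid p_1=q]-\tfrac\alpha2\,\mathrm E[y\mid p_1=p,\,p_2=q].$$
It depends only on the cells of $p$ and $q$. On the cells of positive mass it is a positive semidefinite matrix with diagonal at most $1$. A Gram factorization gives $C$, which we set to $0$ on the other cells.

Whenever $N'$ exposes $j$, Lemma 5(b) gives
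$$|\mu_jx_j|\le\sqrt{\kappa(N')}+|\bar x-\bar\phi|+|\bar\phi|.$$
We have $\mathrm E_+\kappa(N')=\kappa_2$, and the law of total covariance gives $\mathrm{Var}_+\bar x=\kappa_2-\kappa_n\le\kappa_2$. Squaring, averaging and using Lemma 5(c), we obtain
$$\frac{\tau_j}{\alpha}(\mu_jx_j)^2\le3(2\kappa_2+\bar\phi^2)\le3n(\kappa_n+\bar\phi^2)=\frac{6n}{\alpha^2}Q(\phi,\phi).$$
Since $\alpha\ge\tau_j$, Observation 1 finishes the proof. ■

**Lemma 7:** For an exchange concept and any function $f$ of the count vector,
$$\mathrm{Var}_+f\le n\,\mathrm E_+\mathrm{Var}_+(f\mid p_2,\dots,p_n).$$

*Proof:* Let $f_t=\mathrm E_+[f\mid\text{cells of }p_1,\dots,p_t]$ and $\Delta_t=\mathrm E_+(f_t-f_{t-1})^2$. Fix $t<n$. Given the first $t-1$ cells, $f_t-f_{t-1}=g(p_t)$ for a mean-zero function $g$. Put $Y=g(p_t)+g(p_{t+1})$.

Symmetry gives $\mathrm E_+[(f_{t+1}-f_{t-1})Y]=2\Delta_t$, and Lemma 5(a) gives $\mathrm E_+Y^2\le2\Delta_t$. By Cauchy–Schwarz,
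$$\Delta_t+\Delta_{t+1}=\mathrm E_+(f_{t+1}-f_{t-1})^2\ge2\Delta_t.$$
So $\Delta_t$ is nondecreasing, and $\mathrm{Var}_+f=\sum_t\Delta_t\le n\Delta_n$. By exchangeability this is the claim. ■

### B. From Exposed Boxes to a Classifier

Call a function $y^*$ of the bag *$\tau$-simple* if it tests whether at least some number of at most $2k$ attributes equal $1$, where each attribute is a constant, or is $\mathbf 1[N_j\ge t]$ or its complement for a box with $\tau_j\ge\tau$.

**Lemma 8:** Consider a class of exchange concepts over disjoint boxes. Suppose that for each $\eta\in(0,1)$ we can compute $\tau(\eta)>0$ such that, whenever $\alpha\ge\epsilon/2$, some $\tau(\eta)$-simple $y^*$ has $\Pr[y\ne y^*]\le\eta$. Then the class can be learned in time polynomial in $d,k,n,1/\epsilon,\log(1/\delta)$ and $1/\tau(\eta)$, for some $\eta$ that is inverse-polynomial in $k$, $n$ and $1/\epsilon$.

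*Proof:* Suppose first that $\alpha\ge\epsilon/2$. Apply Corollary 4 to the form (5), with $\Gamma=\sqrt{6n}/\tau(\eta)$ and accuracy $\eta/(kn)$. By Theorem 6, with probability $0.9$ the list contains an approximation of every box used by $y^*$. Substituting these sets for the boxes gives a function $\hat y$ with $\Pr[\hat y\ne y]\le2\eta$.

For each listed set and each $0\le t\le n+1$, form the attribute "at least $t$ instances lie in this set" and its complement. Include $2k$ copies of each. The number of attributes is $n_a=\mathrm{poly}(k,n,1/\eta)$, and $\hat y$ is an unweighted threshold of at most $2k$ of them.

Winnow learns such a function with $O(k^2\log n_a)$ mistakes [23]. By the conversion in [24], it reaches error $\epsilon/4$ with probability $0.9$ from $s=\mathrm{poly}(k,1/\epsilon,\log n_a)$ examples labeled by $\hat y$. Since $s$ is only polylogarithmic in $1/\eta$, we can choose an inverse-polynomial $\eta\le\epsilon/8$ with $2\eta s\le0.1$. Then $y$ and $\hat y$ agree on all $s$ fresh bags with probability $0.9$. So with probability at least $0.7$ we obtain error at most $\epsilon/2$.

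If $\alpha<\epsilon/2$, the constant $0$ has error at most $\epsilon/2$. Repeat the procedure $O(\log(1/\delta))$ times, add the constant $0$ to the candidates, and return the best on a fresh sample. ■

## VI. Count-Based Concepts

**Theorem 9:** For independent instances from any distribution, count-based concepts over $k$ disjoint boxes with all $z_j\ge1$ can be learned in time polynomial in $d,k,n,1/\epsilon$ and $\log(1/\delta)$.

*Proof:* Put $t_0=0$ and $z_0=\infty$. Property (E1) holds for any $i,j$ with $N_i>N_i^*$ and $N_j<N_j^*$. For (E2), call $\max(t_j-N'_j,0)$ the *deficit* of cell $j$. If $N'$ exceeds an upper limit or has total deficit above $2$, take $V=\emptyset$. Otherwise there are four cases.

- *No deficit.* Take $V=\{j:N'_j<z_j\}$. The classes are the singletons $\{j\}$ with $N'_j=z_j-1$.
- *Total deficit 1, at $i$.* Take the same $V$. One class is $V\setminus\{i\}$, and $\{i\}$ is a second class if $N'_i=z_i-1$.
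- *Deficit 2 at $i$.* Take $V=\{i\}$ and no classes.
- *Deficit 1 at each of $i$ and $i'$.* Take $V=\{i,i'\}$ and two singleton classes.

So the concept is an exchange concept. In a positive bag, $N'$ exposes every cell with a deficit. If there is no deficit, it exposes every cell with $N'_j=z_j-1$.

Let $y^*$ be the count-based concept obtained by deleting the limits of all boxes with $\tau_j<\tau$. It is $\tau$-simple, and $y^*\ge y$. Let $\alpha^*=\Pr[y^*=1]$. We must bound $\alpha^*-\alpha$.

Obtain $P'$ from $P$ by replacing $p_1$ with an independent $p_1'$. Let $\mathcal B$ be the event that $y(P)=1$, $y^*(P')=1$ and $y(P')=0$. On $\mathcal B$, the bag $P'$ violates some limits, all of them deleted. There are two cases.

First, $P'$ may violate a lower limit $t_i$. Then $N'$ has a deficit at $i$, and so exposes $i$. This case has probability at most $k\tau$.

Second, $P'$ may meet all lower limits and exceed some $z_j$. Then $p_1'\in b_j$, and exactly $z_j\ge1$ of $p_2,\dots,p_n$ lie in $b_j$. By symmetry, requiring also that $p_2\in b_j$ lowers the probability by a factor of at most $n-1$. With this requirement $N'=N(P')-2e_j$. Thus $N'_j=z_j-1$ and no other cell has a deficit, so $N'$ exposes $j$. This case has probability at most $k(n-1)\tau$.

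Hence $\Pr[\mathcal B]\le kn\tau$. Given $p_2,\dots,p_n$, let $\omega_1$ be the probability that $y=1$, and let $\omega_0$ be the probability that $y^*=1$ and $y=0$. Then $\Pr[\mathcal B]=\mathrm E[\omega_0\omega_1]$. Apply Lemma 7 to the exchange concept $y^*$ and the function $f=y$. Reading $0/0$ as $0$, we get
$$\frac{\alpha(\alpha^*-\alpha)}{(\alpha^*)^2}\le\frac n{\alpha^*}\,\mathrm E\Big[\frac{\omega_0\omega_1}{\omega_0+\omega_1}\Big]\le\frac n{\alpha^*}\,\mathrm E\sqrt{\omega_0\omega_1}\le\frac n{\alpha^*}\sqrt{kn\tau}.$$
If $\alpha\ge\epsilon/2$, then $\alpha^*-\alpha\le(2n/\epsilon)\sqrt{kn\tau}$. So Lemma 8 applies with $\tau(\eta)=\epsilon^2\eta^2/(4kn^3)$. ■

## VII. $r$-of-$k$ Concepts

Let $y=\mathbf 1[H\ge r]$ with $r\ge2$. We first check that this is an exchange concept.

For (E1), call a cell *long* if $N_i>N_i^*$ and *short* if $N_i<N_i^*$. If some long cell is $b_0$ or has $N_i\ge2$, move an instance from it to any short cell. Otherwise every long cell is a box that $N$ hits once and $N^*$ misses. If some short cell is a box that $N$ misses, move an instance from a long cell to it. If there is no such cell, then $N$ hits strictly more boxes than $N^*$, and any move from a long cell to a short cell works.

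For (E2), consider the number of boxes that $N'$ hits.

- If it is at least $r$, then $V$ contains all cells and there are no classes.
- If it is $r-1$, then $V$ contains all cells, and the single class consists of $b_0$ and the boxes already hit.
- If it is $r-2$, then $V$ is the set of boxes not yet hit, and each is a singleton class.
- If it is smaller, then $V=\emptyset$.

In the third case every box not yet hit is exposed. Define
$$\gamma_j=\Pr[N_j=0\text{ and }H\le r-2].$$

**Lemma 10:** $\tau_j\ge\mu_j\alpha\gamma_j/n$.

*Proof:* We may assume $\mu_j<1$, since otherwise $\gamma_j=0$. Let $q_1,q_2,\dots$ be independent draws from $D$ conditioned to avoid $b_j$. Let $E_t$ be the event that $q_1,\dots,q_t$ hit at least $r-1$ boxes. Consider the bags in which only $p_1$ lies in $b_j$, the instances $p_3,\dots,p_n$ hit $r-2$ boxes, and $p_2$ hits a further box. They show that
$$\tau_j\ge\mu_j(1-\mu_j)^{n-1}\Pr[E_{n-1}\setminus E_{n-2}].$$

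The Efron–Stein inequality [25] states that a function $f$ of independent variables has $\mathrm{Var}f\le\sum_i\mathrm E(f-f_i)^2$ whenever each $f_i$ ignores the $i$th variable. Applying it to the indicator of $E_{n-1}$, with $f_i$ obtained by omitting $q_i$, gives
$$\Pr[E_{n-1}]\,\Pr[\overline{E_{n-1}}]\le(n-1)\Pr[E_{n-1}\setminus E_{n-2}].$$

Generate a bag by using $q_1,q_2,\dots$ in order for its instances outside $b_j$. If the bag is positive and hits $b_j$, then $E_{n-1}$ holds. If it is positive and misses $b_j$, then $q_1,\dots,q_n$ hit at least $r$ boxes, and again $E_{n-1}$ holds. So $\Pr[E_{n-1}]\ge\alpha$. Finally,
$$(1-\mu_j)^{n-1}\Pr[\overline{E_{n-1}}]\ge(1-\mu_j)^n\Pr[\overline{E_n}]=\gamma_j .$$
Combining these bounds proves the lemma. ■

**Lemma 11:** Suppose that $\Pr[H\le r-2]\ge\gamma>0$ and $\Pr[N_j=0,\ y=0]\ge\beta>0$. Then
$$\gamma_j\ge\frac{\beta}{4k}e^{-2\Lambda},\qquad\text{where }\Lambda=6+4\ln\frac{2k}{\beta\gamma}.$$

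*Proof:* If $r=2$, then $\gamma_j\ge\gamma$, which suffices. Let $r\ge3$. For a set $S$ of boxes, let $\pi(S)$ be the probability that the boxes hit are exactly those in $S$, and let $\nu(S)=\mu_0+\sum_{l\in S}\mu_l$.

Suppose $|S|=r-1$ and $\pi(S)>0$. Let $i$ be a lightest box of $S$, and put $\rho(S)=\mu_i/\nu(S)\le1/(r-1)\le1/2$. We claim that
$$\pi(S\setminus\{i\})\ge(1-\rho(S))^n\pi(S)\ge e^{-2n\rho(S)}\pi(S). \tag{8}$$
Indeed, $(1-\rho(S))^n$ is the ratio of $\nu(S\setminus\{i\})^n$ to $\nu(S)^n$. Moreover, given a bag confined to $b_0$ and $S$, we may redraw its instances in $b_i$ from the other cells of that region. This yields a bag confined to $b_0$ and $S\setminus\{i\}$, and loses no hit on $S\setminus\{i\}$.

Next we show that the sets $S$ of size $r-1$ with $n\rho(S)>\Lambda$ have total probability at most $\beta/2$. If $n\le4r+8\ln(2/\beta)$, there are none, since $n/(r-1)\le\Lambda$. So suppose $n$ is larger.

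A bag with $H\le r-2$ misses some box of $S$, so $\gamma\le ke^{-n\mu_i}$. If $\nu(S)\ge1/2$, this gives $n\rho(S)\le2\ln(k/\gamma)\le\Lambda$. To handle the sets with $\nu(S)<1/2$, reveal the instances one at a time. While the set of boxes hit has $\nu<1/2$, the next instance hits a new box with probability above $1/2$. So the probability of ending at such a set of size $r-1$ is at most
$$\Pr[\mathrm{Bin}(n,1/2)\le n/4]\le e^{-n/8}\le\beta/2 .$$

Now sum (8) over the sets $S\not\ni j$ of size $r-1$ with $n\rho(S)\le\Lambda$. Each set of size $r-2$ arises at most $k$ times. Hence $\beta\le\gamma_j+ke^{2\Lambda}\gamma_j+\beta/2$, which gives the lemma. ■

**Theorem 12:** Let $r\ge2$. For independent instances from any distribution with $\Pr[H\le r-2]\ge\gamma$, where $\gamma>0$ is given, $r$-of-$k$ concepts over disjoint boxes can be learned in time polynomial in $d,k,n,1/\epsilon,1/\gamma$ and $\log(1/\delta)$.

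*Proof:* Fix $\eta$ and put $\beta=\eta/(2k)$. First replace $a_j$ by the constant $1$ for every $j$ with $\Pr[N_j=0,\ y=0]<\beta$. This changes the label only on negative bags that miss one of these boxes, so with probability at most $\eta/2$. Next replace $a_j$ by $0$ for every remaining $j$ with $\mu_j<\beta/n$. This also changes the label with probability at most $\eta/2$.

Suppose $\alpha\ge\epsilon/2$. By Lemmas 10 and 11, every box still in use has
$$\tau_j\ge\frac{\epsilon\beta^2}{8kn^2}e^{-2\Lambda}.$$
The inverse of this bound is polynomial in $k,n,1/\epsilon,1/\eta$ and $1/\gamma$. Apply Lemma 8, restricted to the distributions in the statement. ■

For $r=k$ the concept is presence-based, and Theorem 9 removes the dependence on $\gamma$.

## VIII. Overlapping Boxes and Real-Valued Labels

We now allow the boxes to overlap. Suppose that $y\in[0,1]$ and
$$\mathrm E[y\mid P]=F(P)=\sum_{j=1}^kw_ja_j(P),\qquad w_j\ge0,\quad\sum_jw_j\le1. \tag{9}$$
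These are the sparse nonnegative linear functions in the feature space of $k_\wedge$. For example, $y$ could be the fraction of the boxes that are hit. It could also be an $r$-of-$k$ label in which $r$ is drawn uniformly for each bag.

**Theorem 13:** For $n\ge2$ independent instances from any distribution, arbitrary boxes, and labels satisfying (9), one can compute $\hat F$ with $\|\hat F-F\|\le\epsilon$, with probability at least $1-\delta$, in time polynomial in $d,k,n,1/\epsilon$ and $\log(1/\delta)$.

*Proof:* Assume $\epsilon<1$. Add an empty box $b_{k+1}$ with weight $w_{k+1}=1-\sum_{j\le k}w_j$. For a block $A$ of instances, let $\bar a_j(A)=\prod_{p\in A}(1-c_j(p))$. Then $1-F=\sum_{j\le k+1}w_j\bar a_j$.

For disjoint blocks $A,B$ of $t\le n/2$ instances each, independence gives
$$\mathrm E[(1-y)f(A)g(B)]=\sum_jw_j(1-\mu_j)^{n-2t}\,\mathrm E[f\bar a_j]\,\mathrm E[g\bar a_j].$$
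Averaging this with $\mathrm E[f]\,\mathrm E[g]$, we can answer pair queries on $\mathcal X^t$ for the map
$$C_t(A)=2^{-1/2}\Big(1,\ \big(\sqrt{w_j(1-\mu_j)^{n-2t}}\;\bar a_j(A)\big)_{j\le k+1}\Big)\in\mathbb B^{k+2}.$$

Let $\eta=(\epsilon/8k)^2$ and $J=\{j:w_j(1-\mu_j)^n\ge\eta\}$. The terms of $1-F$ with $j\notin J$ have total norm at most $(k+1)\sqrt\eta\le\epsilon/4$. Put $\Gamma=2/\sqrt\eta$. For $j\in J$, the function $\bar a_j$ is $\Gamma$-represented by every $C_t$, and $c_j$ is $\Gamma$-represented by $C_1$.

Let $\lambda=\epsilon/(84n)$. For $t\le n/2$ we construct a map $\Psi_t$ on $\mathcal X^t$ with at most $k+3$ coordinates, each in $[-1,1]$. For every $j\in J$, some linear function $\psi_{j,t}$ of $\Psi_t$ with coefficient norm at most $2\Gamma$ will satisfy
$$\|\bar a_j-\psi_{j,t}\|\le3t\lambda. \tag{10}$$
For $t=1$, apply Theorem 3 to $C_1$ with accuracy $\lambda^2$, and take $\Psi_1=(1,\Phi)$.

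Given $\Psi_t$, run FIT on $C_{t+1}$ with the test
$$h(A,p)=\big(\Phi(A,p),\ \Psi_t(A)\otimes\Psi_1(p)\big),$$
and let $\Psi_{t+1}$ be its output. The product $g=\psi_{j,t}(A)\,\psi_{j,1}(p)$ is linear in $h$, with coefficient norm at most $4\Gamma^2$. Since $A$ and $p$ are independent, $\|\psi_{j,t}\|\le2$, and $\psi_{j,1}$ has error at most $\lambda$, we have $\|\bar a_j-g\|\le3t\lambda+2\lambda$.

Let $v$ be the fit of $\bar a_j$. Applying (2) to the linear function $v-g$ gives
$$\|\bar a_j-v\|^2\le\|\bar a_j-g\|^2-2\,\mathrm E[(\bar a_j-v)(v-g)]\le\|\bar a_j-g\|^2+2\Gamma\sigma(\Gamma+4\Gamma^2).$$
With $\sigma=\lambda^2/(10\Gamma^3)$, the choice $\psi_{j,t+1}=v$ satisfies (10). Evaluating $\Psi_{t+1}$ requires only one evaluation of $\Psi_t$, so all these maps take polynomial time.

Finally, let $t=\lfloor n/2\rfloor$. Split $P$ into two blocks $A,B$ of size $t$ and, if $n$ is odd, one more instance $p$. Let $\Omega(P)=\Psi_t(A)\otimes\Psi_t(B)$, with a further factor $\Psi_1(p)$ if $n$ is odd. For $j\in J$, the product of the approximations in (10) is linear in $\Omega$, and it is within $(1+2+4)\,3n\lambda=\epsilon/4$ of $\bar a_j(P)$.

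So $1-F$ is within $\epsilon/2$ of a linear function of $\Omega$ with coefficient norm at most $8\Gamma^3$. Least-squares regression of $1-y$ over this bounded class attains excess squared error $\epsilon^2/2$ from polynomially many bags. Let $\hat F$ be one minus the result. ■

## IX. Hardness Results

The best known algorithm for learning decision trees under arbitrary distributions takes quasipolynomial time [26]. Vardi [9] proves that no polynomial-time algorithm exists, with any hypothesis class, assuming that for some fixed $\beta\in(1/2,1)$, LWE in dimension $\ell$ (with the parameters given there) has no distinguisher running in time $2^{O(\ell^\beta)}$.

**Theorem 14:** Suppose that one of the following classes can be learned from independent instances in time polynomial in $d,k,n,1/\epsilon$ and $1/\delta$. Then decision trees can be PAC learned in polynomial time under every distribution.

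(a) Count-based concepts over disjoint boxes, with $z_j=0$ allowed.

(b) Count-based concepts with all $z_j\ge1$, over overlapping boxes.

(c) $1$-of-$k$ concepts over disjoint boxes.

(d) $2$-of-$k$ concepts over overlapping boxes, with $\Pr[H=0]\ge1/4$.

(e) $2$-of-$k$ concepts over disjoint boxes, with no condition on $\Pr[H=0]$.

*Proof:* The accepting leaves of a tree on $\{0,1\}^d$ are disjoint boxes. Call an instance *real* if it is drawn from the example distribution of the tree, and call $(2,\dots,2)$ the null point.

For (a), (c) and (d), let $n=2$, and let each instance be real or null with equal probability. In (a), use the accepting leaves with $t_j=z_j=0$. In (c), use them as attraction boxes. In (d), use each of them twice. The bag label is the OR of the tree labels of the real instances, negated in (a).

For (e), add the point $(3,\dots,3)$ as one more box. Each instance is real with probability $1/n$, equals this point with probability $1/2$, and is null otherwise. Except with probability $2^{-n}$, the label is again the OR. A polynomially large $n$ makes it unlikely that the learner sees an exception.

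For (b), encode an example $x$ as $(x,\mathbf 1-x)$. Each leaf then requires only that certain coordinates equal $1$, so it is a box containing the all-ones point. That point encodes no example. Let $n=2$, and let each instance be real or all-ones with equal probability. Require exactly one instance at the all-ones point, and at most one in each accepting leaf. A bag is then positive exactly when it has one real instance and the tree rejects that instance.

In every case we can produce labeled bags from labeled examples of the tree. At least a $1/e$ fraction of bags have exactly one real instance, and on those bags the label determines its tree label, up to the exception in (e). To classify a new example, place it in a random bag of this kind. A bag hypothesis with error $\epsilon$ then gives a tree predictor with error $O(\epsilon)$. ■

The independence assumption cannot simply be removed from Theorem 9 either, since that theorem includes the one-box problem shown to be hard in [6].

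## X. Conclusions

With independent instances, count-based concepts over disjoint boxes without repulsion are learnable in polynomial time, however many boxes and dimensions there are. So are $r$-of-$k$ concepts over disjoint attraction boxes when enough bags fall two short of the threshold, and nonnegative linear targets over arbitrary boxes. Our algorithms do not count all boxes. They fit a feature map of dimension $O(k)$ to a kernel that the labels themselves define.

The polynomials in our bounds have high degree, and we have not tested the algorithms on data. We also leave three cases open: presence-based concepts over overlapping boxes, many attraction boxes together with a bounded number of repulsion boxes, and targets that are Euclidean balls.
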